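# Risk aversion and stale information in a one-armed bandit problem: which traffic bulletins preserve the ranking of drivers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driver chooses each day between a safe road and a random road of unknown distribution. If he learns only from his own trips, or if he learns every travel time the next morning, greater risk aversion can only move him towards the safe road. We study the regimes in between, where past travel times are published in chronological order on a fixed calendar. The ranking holds for all beliefs and all discount factors if and only if every bulletin covers the whole past. One stale bulletin destroys it for every discount factor above $(\sqrt5-1)/2$. Indeed, for suitable travel times, starting day and common belief, any subset of a finite family of drivers with distinct CARA utilities can be the set that takes the random road. This constant is sharp. For periodic bulletins with a positive lag, the exact threshold is $1/2$, whatever the period and the lag. A numerical example with three travel times illustrates the reversal.

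**Key words:** bandit problem, risk aversion, road choice, publication lag, comparative statics

**Journal of Economic Literature Classification Numbers:** D81, D83

## 1 Introduction

Since Pratt [14] and Yaari [16], it has been understood that a more risk averse individual accepts fewer gambles. When a gamble is repeated and its distribution is unknown, accepting it also buys information, and the comparison is less clear. Two lines of work bear on this question.

The first concerns *risk aversion and learning*. Chancelier, de Lara and de Palma [6] compare a *locally informed* driver, who observes the random road only by using it, with a *globally informed* driver, who observes it every day. Using the Gittins index, they prove that a locally informed driver takes the random road whenever a more risk averse one with the same belief does. The globally informed driver is myopic, so he obeys the same ranking. Pease and Whitmeyer [13] characterize the pairs of actions that are ranked in this way at every belief in a static problem. Keller, Novák and Willems [12] obtain a reversal in a different, continuous-time bandit model.

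The second concerns the *timing of information*. Eick [7], Caro and Yoo [5] and Guha [10] study bandits in which the outcomes of one's own trials arrive late. Gur and Momeni [11] study regret when extra observations arrive exogenously. In our model a driver learns his own travel time at once, and only the travel time he has forgone arrives late.

We keep the roads and preferences of [6], vary only the publication dates, and ask how far the ranking extends. Three examples show what is at stake.

1. Every Monday morning, the traffic manager publishes all travel times up to Sunday.
2. Every morning, he publishes all travel times up to the day before yesterday.
3. Every morning, he publishes all past travel times, except at weekends: Saturday's appears on Monday, and Sunday's on Tuesday.

Each regime lies between two regimes in which the ranking holds. We show that the first preserves it for every discount factor $\rho$, the second exactly when $\rho\le 1/2$, and the third exactly when $\rho\le(\sqrt5-1)/2$. Above these thresholds, every pattern of choices among finitely many drivers with distinct CARA utilities occurs for some common belief. To our knowledge, neither this classification of calendars nor its thresholds have appeared before.

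The positive half combines two known arguments. One is the interchange of consecutive trials, used by Feldman [8], Berry [2] and Berry and Fristedt [3]. The other is the estimate that makes restless bandits indexable at discount factors up to $1/2$ (see [1]). Our main contribution is the converse construction. It borrows Shamir's secret sharing [15] and the idea of lexicographic beliefs [4].

Section 2 states the problem. Section 3 gives a sufficient condition for the ranking, and Section 4 gives the converses. Section 5 presents a numerical example and Section 6 concludes. The technical part of the construction is in the Appendix.

## 2 Road choice problem statement

### 2.1 Basic notations

Days are numbered $t=0,1,\dots$, and $[s,t)$ denotes the set of days $s,\dots,t-1$. The safe road $S$ has travel time $x_S>0$. The random road $R$ has travel time $X_t$ on day $t$, with values in a finite set $E\subset(0,\infty)$. The $X_t$ are i.i.d. with unknown law $p\in\mathcal P(E)$. A *belief* $\pi$ is a probability on $\mathcal P(E)$, and is revised by Bayes' rule.

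### 2.2 Preference model

A driver has a strictly decreasing concave utility $V$ on $(0,\infty)$. He maximizes the expected discounted sum of the utilities of his travel times, and selects $S$ in case of a tie. All drivers have the same discount factor $\rho\in(0,1)$. We put $u=V-V(x_S)$.

Driver $V^M$ is *more risk averse* than driver $V^L$ if $V^M=\varphi\circ V^L$ with $\varphi$ concave and strictly increasing.

A finite family $(V_i)$ is *regular* if each $V_i$ is differentiable at $x_S$ and the functions $u_i$ are linearly independent. The CARA utilities $(1-e^{\theta x})/\theta$, for finitely many distinct $\theta>0$, form a regular family. So do any two differentiable utilities that are not affine transforms of each other.

### 2.3 Information regimes

**Definition 1.** A *calendar* is a nondecreasing map $b:\mathbb N\to\mathbb N$ with $b(t)\le t$. On morning $t$, the travel times of the days in $[0,b(t))$ are public. There is a *bulletin* on morning $t$ if $b(t)>b(t-1)$. This bulletin *omits* $t-b(t)$ days, and is *stale* if $b(t)<t$.

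The calendar is known to the drivers. The local regime is $b(t)=0$ and the global regime is $b(t)=t$. The *periodic calendar* with period $P\ge1$ and lag $d\ge0$ is
$$b(t)=P\lfloor (t-d)^+/P\rfloor .$$

With $\inf\emptyset=\infty$, define
$$\tau(s)=\inf\{t: b(t)>s\},\qquad T(s)=\inf\{t>s: b(t)=t\}.$$
Thus $X_s$ is published on morning $\tau(s)$, and $T(s)$ is the first morning after $s$ on which the public record is complete.

Day $s$ is *critical* if it is the last day covered by a stale bulletin, that is, if
$$s+2\le\tau(s)<\tau(s+1).$$
Its *span* is $T(s)-s-1$, which is at least 2. The *span $m$ of the calendar* is the supremum of the spans of its critical days, with $m=0$ if there are none. The three examples of the Introduction have spans $0$, $\infty$ and $2$.

A *position* is a pair $(t,O)$, where $O\subset[0,t)$ is the set of days on which the driver has used $R$. If he stays on $S$, the number of travel times he knows on morning $y\ge t$ is
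$$n_O(y)=|O\cup[0,b(y))|.$$
A driver who starts commuting on day $s$ is in position $(s,\emptyset)$.

### 2.4 Sorting and scrambling

**Definition 2.**

1. A calendar *sorts* at $\rho$ if the following holds for every $E$, every position and every common belief. Whenever a driver selects $R$, so does every less risk averse driver.
2. A calendar *scrambles* at $\rho$ if there is a day $s$ with the following property. For every regular family and every subset $Q$ of it, there are a set $E$ and a finitely supported common belief at which, in position $(s,\emptyset)$, the drivers in $Q$ strictly prefer $R$ and the others strictly prefer $S$.

A calendar that scrambles does not sort.

## 3 Risk aversion and optimal strategies

### 3.1 A common framework for all calendars

Fix a position $(t,O)$. A strategy $v$ selects $v_y\in\{R,S\}$, for each $y\geq t$, as a function of the *new* observations, those received after morning $t$. Given $p$, the new observations listed in order of arrival are i.i.d. with law $p$. Put
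$$N_v(p)=\mathbb E^p\sum_{y\ge t}\rho^y\,\mathbf 1_{\{v_y=R\}}.$$
Given $p$, the choice $v_y$ is independent of $X_y$. Up to a constant, a driver with current belief $\pi$ therefore maximizes $\int N_v\,d\sigma$, where
$$\sigma(dp)=\Big(\sum_{x\in E}p(x)u(x)\Big)\pi(dp).\tag{1}$$

For any finite alphabet $E$ and any finite signed measure $\sigma$ on $\mathcal P(E)$, define
$$W^R(t,O,\sigma)=\sup_{v_t=R}\int N_v\,d\sigma,\qquad W^S(t,O,\sigma)=\sup_{v_t=S}\int N_v\,d\sigma,\qquad D=W^R-W^S.$$
The driver selects $R$ if and only if $D>0$.

These functions are positively homogeneous in $\sigma$, and do not depend on the names of the letters. Uniformly in $v$, we have
$$0\le N_v\le\frac1{1-\rho},\qquad |N_v(p)-N_v(p')|\le\|p-p'\|_1\sum_y y\rho^y .$$
Hence $D$ is continuous in the weights and locations of finitely many atoms.

Write $\sigma(1)$ for the total signed mass of $\sigma$. A driver can ignore an observation, so
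$$D(t,O,\sigma)\ge\rho^t\sigma(1).\tag{2}$$
Finally, for a word $\omega$, let $p^\omega=\prod_i p(\omega_i)$. After the new observations $\omega$, the continuation of a strategy is evaluated against the measure $p^\omega\sigma$.

### 3.2 Calendars that preserve the ranking

**Proposition 3.** *A calendar of span $m$ sorts at $\rho$ whenever $\sum_{i=1}^m\rho^i\le1$. In particular, every calendar sorts at $\rho\le1/2$, and a calendar without stale bulletins sorts at every $\rho$.*

**Proof.** Let $\chi>0$ be a supergradient of $\varphi$ at $V^L(x_S)$. Then $u^M\le\chi u^L$, so the measures (1) satisfy $\sigma^M\le\chi\sigma^L$. It is therefore enough to show that $D(t,O,\sigma)$ is nondecreasing in $\sigma$.

We count only the rewards of days before some $H$, and argue by backward induction on $t$. The result follows as $H\to\infty$. For $t=H-1$ we have $D=\rho^t\sigma(1)$. For $t<H-1$ there are two cases.

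1. Suppose that $\tau(t)<\tau(t+1)$. Either $\tau(t)=t+1=T(t)$, or day $t$ is critical. In both situations $T(t)-t-1\le m$.

   On morning $T(t)$ the driver knows the whole past, whatever he has done. The days from $T(t)$ onwards thus contribute equally to $W^R$ and $W^S$, and may be deleted. Then $N_v\ge\rho^t$ if $v_t=R$, while $N_v\le\rho^t\sum_{i=1}^m\rho^i\le\rho^t$ if $v_t=S$. Adding a positive measure to $\sigma$ raises $W^R$ at least as much as $W^S$.

2. Suppose that $\tau(t)=\tau(t+1)$, possibly infinite. Then $\tau(t)\ge t+2$. With $j=n_O(t+1)-n_O(t)$, dynamic programming gives
$$W^R(t,O,\sigma)=\rho^t\sigma(1)+\sum_{\omega\in E^{j+1}}\big(W^S+D^+\big)(t+1,O\cup\{t\},p^\omega\sigma),$$
$$W^S(t,O,\sigma)=\sum_{\omega\in E^{j}}\big(W^R+D^-\big)(t+1,O,p^\omega\sigma).$$
   Days $t$ and $t+1$ are published together or never. The sequences $RS$ and $SR$ therefore lead to the same problem on morning $t+2$, up to the names of these two days. Their continuation values cancel, and
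$$D(t,O,\sigma)=\rho^t(1-\rho)\sigma(1)+\sum_{\omega\in E^{j+1}}D^+(t+1,O\cup\{t\},p^\omega\sigma)-\sum_{\omega\in E^{j}}D^-(t+1,O,p^\omega\sigma).$$
   By induction, the right-hand side is nondecreasing in $\sigma$. □

## 4 A comparison of information regimes

### 4.1 Calendars that destroy the ranking

**Proposition 4.** *A calendar of span $m$ scrambles at $\rho$ in each of the following cases.*

*(i) It has a stale bulletin, and $\rho>(\sqrt5-1)/2$.*

*(ii) Each of its bulletins omits at most one day, and $\sum_{i=1}^m\rho^i>1$.*

*(iii) It is periodic with lag $d\ge1$, and $\rho>1/2$.*

The idea is to make the driver indifferent on a critical day, in a particular way. Under one law $p^*$, taking $R$ today leads to a long stay on $S$, while taking $S$ today leads to a long stay on $R$. A driver who dislikes $p^*$ then limits his exposure to it by taking the random road today.

**Proof.** Put $B=\emptyset$. Lemma 10 in the Appendix provides a day $s$, a finite alphabet, a finitely supported signed measure $\sigma$, two laws $p^*,p^\circ$ and a number $A>0$ such that
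$$D(s,B,\sigma+\alpha\delta_{p^*}+\beta\delta_{p^\circ})=\rho^s(\beta-A\alpha)+o(\alpha+\beta)\quad\text{as }\alpha,\beta\downarrow0.\tag{3}$$
We turn these objects into a common belief. Rescale the utilities so that $u_i'(x_S)=-1$, and write $\mu(u)=\int u\,d\mu$.

1. By linear independence, there is a finitely supported signed measure $\xi$ on $(0,\infty)$ with $\xi(u_i)=1$ for the drivers in $Q$ and $\xi(u_i)=-1$ for the others. Fix $x_-\in(0,x_S)$ and put
$$\mu=(\xi^-+C\delta_{x_-})/A,\qquad \nu=\xi^++C\delta_{x_-},$$
   with $C>0$ so large that all $\mu(u_i)$ and $\nu(u_i)$ are positive. Then $\nu(u_i)-A\mu(u_i)=\xi(u_i)$. Multiply $\mu$ and $\nu$ by the same small positive number. By (3), $D(s,B,\cdot)$ then has the strict sign required for driver $i$ at
$$\sigma+\mu(u_i)\delta_{p^*}+\nu(u_i)\delta_{p^\circ}.$$

2. Write $\sigma=\sum_jw_j\delta_{p_j}$ with $w_j\ne0$. Let $\mu_j$ be the mass $|w_j|/\varepsilon$ placed at the travel time $x_S-\varepsilon\operatorname{sgn}w_j$. As $\varepsilon\to0$, we have $\mu_j(u_i)\to w_j$ for every $i$. Fix a small $\varepsilon$, and add $(p^*,\mu)$ and $(p^\circ,\nu)$ to the list of pairs $(p_j,\mu_j)$. By continuity, $D$ has the required strict sign at $\sum_j\mu_j(u_i)\delta_{p_j}$ for every $i$.

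3. Identify the letters of the alphabet with distinct travel times in $(x_S,x_S+\eta^2)$, outside the supports of the $\mu_j$. Let $\pi$ give probability proportional to $\mu_j(1)$ to the law
$$\tilde p_j=(1-\eta)p_j+\eta\,\mu_j/\mu_j(1).$$
   For driver $i$, the measure (1) is a positive multiple of $\sum_j\big(\mu_j(u_i)+O(\eta)\big)\delta_{\tilde p_j}$. By continuity, all the signs are as required when $\eta$ is small. □

The preferences obtained are strict. They survive small changes of the atoms, which may therefore be given full support on $E$.

### 4.2 Exact thresholds

**Corollary 5.**

1. *A calendar sorts at every $\rho\in(0,1)$ if and only if it has no stale bulletin.*
2. *A periodic calendar with positive lag sorts for $\rho\le1/2$ and scrambles for $\rho>1/2$.*
3. *A calendar of span $m\ge2$ whose bulletins omit at most one day sorts for $\rho\le\rho_m$ and scrambles for $\rho>\rho_m$, where $\rho_m\in(0,1)$ solves $\sum_{i=1}^m\rho_m^i=1$.*

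**Proof.** Combine Propositions 3 and 4. □

Every finite span $m\geq2$ occurs in the third statement. Take
$$b(t)=t-1\ \text{ for }1\le t\le m,\qquad b(t)=t\ \text{ otherwise}.\tag{4}$$
The thresholds are $\rho_2=(\sqrt5-1)/2\approx0.618$, $\rho_3\approx0.544$, $\rho_4\approx0.519$, and they decrease to $\rho_\infty=1/2$. So neither the constant $1/2$ in Proposition 3 nor the constant in Proposition 4(i) can be improved.

### 4.3 Drivers who start on day 0

In the local regime, the less risk averse driver stays on the random road for as long as the more risk averse one does [6]. This statement about optimal paths also fails under every calendar with a stale bulletin.

**Corollary 6.** *Suppose that the calendar has a stale bulletin and that $\rho>(\sqrt5-1)/2$. For every regular family and every subset $Q$, there are a day $s$, a set $E$ and a common prior on day 0 such that the following has positive probability. All drivers strictly prefer $R$ on days $0,\dots,s-1$. On day $s$, those in $Q$ strictly prefer $R$ and the others strictly prefer $S$.*

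**Proof.** In case (i), Lemma 10 also allows $B=[0,s)$. The proof of Proposition 4 then gives a belief $\pi$, with atoms of full support, that produces the pattern $Q$ in position $(s,[0,s))$.

Choose $x\in E\setminus\{x_-\}$ and put $\hat p=(1-\varepsilon)\delta_{x_-}+\varepsilon\delta_x$. Take the prior proportional to
$$\varepsilon^{1/2-s}\,\delta_{\hat p}+p(x)^{-s}\,\pi(dp),$$
and let $\varepsilon\to0$. After $j<s$ observations equal to $x$, the posterior concentrates on $\hat p$, so all drivers strictly prefer $R$ by (2). After $s$ such observations, the posterior tends to $\pi$. □

## 5 Numerical illustration

The general construction uses many travel times and probabilities of very different sizes. A reversal can also occur without these features.

Take the calendar (4) with $m=2$. The travel time $X_0$ is published on morning 2, and the record is complete from morning 3 onwards. Let $\rho=0.9$, $x_S=20$ and $E=\{18,19,74\}$. The prior gives probabilities $3/15$, $8/15$ and $4/15$ to the laws
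$$(1,0,0),\qquad(0,1,0),\qquad(0.5,\,0.4,\,0.1).$$
One driver is risk neutral, with $V^L(x)=20-x$. The other has $V^M=\min(V^L,\ 0.4+0.6\,V^L)$.

Only days 0, 1 and 2 matter for the first choice. Write $\sigma_\omega=\int p^\omega d\sigma$. Given $X_0=x$, the advantage of $R$ on day 1, discounted to that day, is
$$D_1(x)=\sigma_x+\rho\Big(\sum_{x'}(\sigma_{xx'})^+-(\sigma_x)^+\Big).$$
Taking $R$ on day 0 allows the choice on day 1 to depend on $X_0$. Hence
$$D(0,\emptyset,\sigma)=\sigma(1)+\rho\Big(\sum_xD_1(x)^+-\Big(\sum_xD_1(x)\Big)^+\Big).$$
After multiplying $\sigma$ by 15, we obtain the following exact values.

| Driver | Weights of $\sigma$ | $D_1(18)$ | $D_1(19)$ | $D_1(74)$ | $D(0,\emptyset,\sigma)$ |
|---|---|---|---|---|---|
| $V^L$ | $6,\ 8,\ -16$ | $-0.2$ | $5.056$ | $-1.6$ | $-0.38$ |
| $V^M$ | $4.8,\ 8,\ -16.8$ | $-3.06$ | $4.9088$ | $-1.68$ | $0.266$ |

The risk neutral driver takes the safe road, and the risk averse driver takes the random road.

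If they were globally informed, both would take $S$, since $\sigma(1)<0$. If they were locally informed, both would take $R$, since staying on $R$ for as long as it yields 19 has the positive values $61$ and $58.55$.

## 6 Conclusion

The ranking of [6] extends, for all beliefs and discount factors, exactly to the calendars whose bulletins are up to date, however infrequent these are. Under any other calendar, the choices of sufficiently patient drivers need not be ordered by their risk aversion.

Two questions remain. For a calendar of span $m>2$ outside the classes of Corollary 5, we have not decided the range $\rho_m<\rho\le\rho_2$. Our examples also choose the set of travel times freely, and we do not know whether a reversal is possible with only two.

## A Lemmas and proofs

### A.1 Locks

We first build a measure under which $r-1$ new observations say nothing about the quality of the road, while $r$ observations almost always reveal it. This is Shamir's scheme [15].

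Let $q$ be a power of 2, and let $G$ contain half of the elements of the field $\mathbb F_q$. For a polynomial $\psi$ over $\mathbb F_q$ of degree less than $r$, let $p_\psi$ be the law of $(Z,\psi(Z))$, with $Z$ uniform on $\mathbb F_q\setminus\{0\}$. For $c\in[-1,1]$, the *lock* of size $r$ and cost $c$ is
$$\lambda_{r,c,q}=q^{-r}\sum_\psi\zeta(\psi)\,\delta_{p_\psi},\qquad \zeta(\psi)=\begin{cases}2(1-c)&\text{if }\psi(0)\in G,\\-2&\text{otherwise.}\end{cases}$$

Fix a position $(t,O)$ and a *target* $k>n_O(t)$. A *schedule* is a set $F\subset[t,\infty)$ of days spent on $R$. Its *completion date* $y(F)\le\infty$ is the first morning on which a driver following $F$ knows at least $k$ travel times. Its value is
$$\hat w(F)=-c\sum_{j\in F,\ j<y(F)}\rho^j+(1-c)\frac{\rho^{y(F)}}{1-\rho}.$$
This is a continuous function on the compact space of schedules, with the product topology. Put
$$\hat D=\max_{F\ni t}\hat w(F)-\max_{F\not\ni t}\hat w(F).$$

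**Lemma 7.** *Let $r=k-n_O(t)$. As $q\to\infty$, we have $D(t,O,\lambda_{r,c,q})\to\hat D$, uniformly in $c\in[-1,1]$.*

**Proof.** Draw $\psi$ uniformly. A strategy has value $\mathbb E[\zeta\sum_j\rho^j\mathbf 1_{\{v_j=R\}}]$, where $\mathbb E\zeta=-c$ and $\mathbb E\zeta^+=1-c$.

The first $r-1$ new observations are independent of $\psi(0)$. They determine the completion date and all choices before it. Conditionally on them, the value is thus at most $\hat w(F)$ for some schedule $F$ with the same first choice.

Conversely, follow $F$ until completion. Then take $R$ forever if the first $r$ abscissae are distinct and interpolation gives $\psi(0)\in G$, and take $S$ forever otherwise. The value is at least $\hat w(F)-r^2/((q-1)(1-\rho))$. □

We now solve the scheduling problem. For $y>t$, put
$$\ell(y)=(k-n_O(y))^+,\qquad z(y)=y-\ell(y).$$
The function $z$ is strictly increasing. If no date $y_0>t$ satisfies $y_0\ge k$ and $z(y_0)=t$, put $\kappa(t,O,k)=0$. Otherwise this date is unique. With $\ell=\ell(y_0)=y_0-t$, we then put
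$$\kappa(t,O,k)=\rho^{\ell}\min_{i\ge1}h(i,e_i),\tag{5}$$
where
$$e_i=\min\big(\ell,\ n_O(y_0+i)-n_O(y_0)\big),\qquad h(i,e)=\frac{1-\rho^i}{1-\rho^{i+e}}.$$
For $i\geq1$, the function $h$ takes values in $(0,1]$ and decreases in $e$. It is strictly increasing in $i$ when $e>0$, and tends to 1 as $i\to\infty$, uniformly in $e$. The minimum in (5) is therefore attained, and $0<\kappa\le\rho^\ell$.

**Lemma 8.** *We have $\hat D>0$ for $0<c<\kappa$, and $\hat D<0$ for $\kappa<c<1$.*

**Proof.** Call $y>t$ *admissible* if $y\ge k$ and $z(y)\ge t$, and put
$$w(y)=\frac{\rho^y-c\rho^{z(y)}}{1-\rho}.$$
A schedule $F$ that completes at $y$ contains at least $\ell(y)$ days of $[t,y)$, and $y\geq k$. So $y$ is admissible and $\hat w(F)\le w(y)$, with equality only if $F\cap[t,y)=[z(y),y)$.

Conversely, let $y$ be admissible. Then $z(y)\ge b(y)$. This is clear if $b(y)\le t$, and otherwise it follows from $n_O(y)=b(y)$ and $y\ge k$. The schedule $[z(y),y)$ therefore completes by $y$ and has value at least $w(y)$.

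The empty schedule has nonnegative value. A schedule that never completes has value at most zero, and strictly less if it contains $t$.

It follows that an optimal schedule can contain $t$ only if $y_0$ exists and maximizes $w$ over the admissible dates. This settles the case $\kappa=0$.

If $y_0$ exists, the admissible dates are the $y_0+i$ with $i\ge0$. For $i\geq1$ we have $z(y_0+i)=t+i+e_i$, so $w(y_0)-w(y_0+i)$ has the sign of $\rho^\ell h(i,e_i)-c$. If $c>\kappa$, then $y_0$ is not a maximizer, and $\hat D<0$. If $c<\kappa$, it is the only maximizer and $w(y_0)>0$. Every optimal schedule then contains $t$, and $\hat D>0$. □

### A.2 Comparison of two paths

Assume one of the three cases of Proposition 4. We choose a critical day $s$, a set $B\subset[0,s)$ and an integer $J\ge2$ such that
$$s+J<T(s),\qquad \rho+\dots+\rho^J>1.\tag{6}$$

- In case (i), take any critical day, any $B$, and $J=2$.
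- In case (ii), take any $B$. If the calendar has a last bulletin and it is stale, take the corresponding critical day, whose span is infinite. Otherwise take any critical day whose span is large enough for (6).
- In case (iii), take $s\ge d$ with $s+1$ a multiple of $P$, and $B=\emptyset$. Here $T(s)=\infty$.

Let $K=\tau(s)$, so that $K\ge s+2$ and $b(K)=s+1$. From position $(s,B)$, consider the two paths $RSS\cdots$ and $SRR\cdots$. On morning $t>s$ they reach the positions $(t,I)$ and $(t,O_t)$, where
$$I=B\cup\{s\},\qquad O_t=B\cup[s+1,t).$$

The *level* of a position is the number of travel times known there. The levels $g(t)=n_I(t)$ and $f(t)=n_{O_t}(t)$ are
$$\begin{aligned}g(t)&=n_B(t)+1,&f(t)&=n_B(t)+t-s-1&&\text{for }s<t<K,\\ g(t)&=b(t),&f(t)&=t&&\text{for }t\ge K.\end{aligned}$$
The function $g$ is nondecreasing and $f$ is strictly increasing. Moreover,
$$n_B(s)\le f(s+1)<g(s+1),\qquad g(t)\le f(t)\ \text{ for }t\ge s+2.\tag{7}$$

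If all new observations are equal, two positions of the same level carry the same belief. The next lemma shows that a single lock can nevertheless make the two paths choose different roads.

**Lemma 9.** *Let $t>s$, and suppose that $g(t')=f(t)$ for at least one $t'\in\{s+1,\dots,s+J\}$. Then there is a target $k>f(t)$ such that $\kappa(t,O_t,k)>\kappa(t',I,k)$ for all these $t'$.*

**Proof.** By (7), we have $s+2\le t\le s+J$. Write $\kappa$ and $\kappa'$ for the two quantities to be compared.

*1. Suppose that $t\ge K$.* Take $k=t+1$. Since $t=g(t')\le t'$, we have $t'\ge K$ and $b(t')=t$. Since $t'<T(s)$, it follows that
$$t<t'<\tau(t).$$
This is impossible in case (i), where $t'\le s+2$.

We claim that $\tau(t)$ is finite. This is clear in case (iii). In case (ii), if $\tau(t)=\infty$, the bulletin of morning $\tau(t-1)$ is the last one. It is stale, because $s<\tau(t-1)\le t'<T(s)$. Our choice of $s$ then gives $s=t-1$, a contradiction.

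Consider either position, and let $j\in\{t,t'\}$ be its date. A driver who stays on $S$ knows exactly $t$ travel times until morning $\tau(t)$, when he reaches the target. If $j+1<\tau(t)$, then (5) applies with $y_0=j+1$ and $\ell=1$, and gives
$$\rho\,h(\tau(t)-j-1,\,1).$$
The same expression gives the correct value 0 if $j+1=\tau(t)$. It is strictly decreasing in $j$, so $\kappa>\kappa'$.

*2. Suppose that $t<K$.* This is impossible in case (ii), where $K=s+2$. Take $k=K$. For $y\ge K$ we have $n_{O_t}(y)=\max(t,b(y))$ and $n_I(y)=b(y)$. For the position $(t,O_t)$, the quantities in (5) are thus
$$y_0=K,\qquad \ell=K-t,\qquad e_i=\min\big(\ell,\ (b(K+i)-t)^+\big).$$
In particular $\kappa>0$, and we may assume that $\kappa'>0$. The quantities for $(t',I)$ then satisfy
$$y_0'\ge K,\qquad \ell'=y_0'-t'=K-b(y_0'),\qquad e_i'=\min\big(\ell',\ b(y_0'+i)-b(y_0')\big).$$

*In case (i)* we have $t=s+2$. We claim that $b(y_0')=s+1$. This is clear if $y_0'=K$. If $y_0'>K$, then
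$$s+1\le b(y_0')=t'-(y_0'-K)\le s+1.$$
Hence $\ell'=\ell+1$ and $e_i'\ge e_i$ for all $i$, which gives $\kappa'\le\rho\kappa$.

*In case (iii)*, $K$ is a bulletin date and $t\geq d$, so
$$K-f(t)=\ell+b(K)-b(t)=\ell+P\lceil\ell/P\rceil.$$
On the other hand,
$$K-g(t')=\ell'+n_I(y_0')-n_I(t')\le\ell'+P\lceil\ell'/P\rceil.$$
Since $f(t)=g(t')$, we get $\ell'\ge\ell$. As $b(K+i)=s+1+P\lfloor i/P\rfloor$, we also get
$$e_i'\ge\min\big(\ell,\ P\lfloor i/P\rfloor\big)\ge e_i.\tag{8}$$
If $\ell'>\ell$, this gives $\kappa'\le\rho\kappa$.

If $\ell'=\ell$, then $t=b(y_0')$ is a multiple of $P$ greater than $s+1$. Thus $t\ge s+1+P$, and
$$e_i\le\min\big(\ell,\ (P\lfloor i/P\rfloor-P)^+\big).$$
Since $e_i>0$ for large $i$, the minimum defining $\kappa$ is attained at an index $i$ with $e_i>0$. This index satisfies $i\ge2P$, and $e'_{i-P}\ge e_i$ by (8). Therefore
$$\kappa'\le\rho^\ell h(i-P,e_i)<\rho^\ell h(i,e_i)=\kappa.\qquad\square$$

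### A.3 Construction of the measure

**Lemma 10.** *Let $s$ and $B$ be chosen as in A.2. There are a finite alphabet, a finitely supported signed measure $\sigma$, two laws $p^*,p^\circ$ and a number $A>0$ for which (3) holds.*

**Proof.** By (6), we can choose $H\ge J$ such that
$$A_0=\sum_{i=1}^J\rho^i-1-\sum_{i>H}\rho^i>0.$$
We want $S$ to be strictly optimal at the positions $(t,I)$ with $s<t\le s+J$, which we call *safe positions*. We want $R$ to be strictly optimal at the positions $(t,O_t)$ with $s<t\le s+H$, which we call *random positions*.

Put $n_0=n_B(s)$ and $U=f(s+H)-n_0$. By (7), all these positions have levels between $n_0$ and $n_0+U$. Only the random position $(s+1,B)$ can have level $n_0$.

*Step 1: one measure for each level above $n_0$.* Let $1\le j\le U$. At most one random position has level $n_0+j$. Define $\sigma_j$ as follows.

- If no random position has this level, let $\sigma_j$ be a negative point mass.
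- If a random position has this level and no safe position does, let $\sigma_j$ be a positive point mass.
- Otherwise, take the target $k$ of Lemma 9 and a cost $c$ strictly between $\kappa$ and the largest $\kappa'$. Let $\sigma_j=\lambda_{k-n_0-j,\,c,\,q}$ with $q$ large.

Then $D(\cdot,\cdot,\sigma_j)$ has the desired strict sign at every safe or random position of level $n_0+j$. This is immediate for point masses, and follows from Lemmas 7 and 8 for locks.

*Step 2: the level $n_0$.* Use the target $k=K$. Since $n_B(K)=s+1$, we have $z(K)=s+1$. Hence $\kappa(s,B,K)=0$, and $\hat D<0$ at $(s,B)$ for every $c\in(0,1)$.

From $(s+1,B)$, the earliest completion date is $K$, and reaching it requires taking $R$ on day $s+1$. So $\hat D>0$ there when $c=0$. By continuity, this remains true on an interval $[-c_0,c_0]$ with $0<c_0<1$.

Let $\sigma_0=\lambda_{K-n_0,\,c,\,q}$, with $q$ large and $c\in[-c_0,c_0]$ still free. By Lemma 7 and (2),
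$$D(s,B,\sigma_0)<0\ \text{ for }c=c_0,\qquad D(s,B,\sigma_0)>0\ \text{ for }c=-c_0.$$
If $(s+1,B)$ has level $n_0$, then $D(s+1,B,\sigma_0)>0$ on the whole interval.

*Step 3: stacking the levels.* Regard all the $\sigma_j$ as measures over the union of their alphabets, and add two new letters $a$ and $a'$. Obtain $\sigma_j^\varepsilon$ from $\sigma_j$ by moving each atom $p$ to
$$(1-\varepsilon_j)p+\varepsilon_j\delta_a,\qquad\text{where }\varepsilon_j=\varepsilon^{2(U+1-j)}.$$
Put $\sigma=\sum_{j=0}^U\varepsilon^{j^2}\sigma_j^\varepsilon$. For $0\le i\le U$,
$$\varepsilon^{\,i^2-2i(U+1)}\;p(a)^i\,\sigma=\sum_{j=0}^U\varepsilon^{(j-i)^2}\sigma_j^\varepsilon.$$
As $\varepsilon\to0$, the right-hand side tends to $\sigma_i$ in weights and locations, uniformly in $c$. So after $i$ observations of $a$, the driver faces a positive multiple of a measure close to $\sigma_i$.

Fix $\varepsilon$ so small that all the strict signs of Steps 1 and 2 persist. The intermediate value theorem then gives a value of $c$ for which
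$$D(s,B,\sigma)=0,\tag{9}$$
$$D\big(t,I,p(a)^{g(t)-n_0}\sigma\big)<0\quad\text{for }s<t\le s+J,\tag{10}$$
$$D\big(t,O_t,p(a)^{f(t)-n_0}\sigma\big)>0\quad\text{for }s<t\le s+H.\tag{11}$$

*Step 4: the expansion.* Let $p^*=\delta_a$ and $p^\circ=\delta_{a'}$. From now on the position is $(s,B)$. Let $\gamma>0$ be the least absolute value of the quantities in (10) and (11).

Call a strategy *conforming* if, when all new observations equal $a$, it begins either with $R$ followed by $J$ choices of $S$, or with $S$ followed by $H$ choices of $R$. Under $\sigma$, any other strategy falls short by at least $\gamma$ of the best value with the same first choice. To see this, optimize its continuation at the first history where it fails to conform.

Let $\alpha,\beta\ge0$ with $\alpha+\beta<\gamma(1-\rho)$. Adding $\alpha\delta_{p^*}+\beta\delta_{p^\circ}$ to $\sigma$ raises the value of each strategy by an amount in $[0,\gamma)$. Both $W^R$ and $W^S$ may therefore be computed over conforming strategies only.

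The letter $a'$ occurs only under $p^\circ$, so we may assume that the driver takes $R$ forever once he has seen it. A conforming strategy that begins with $R$ then has $N_v(p^\circ)=\rho^s/(1-\rho)$. One that begins with $S$ takes $R$ on day $s+1$ under $p^\circ$, because it has seen either $a'$ or nothing. It thus has $N_v(p^\circ)=\rho^{s+1}/(1-\rho)$. Hence
$$D(\sigma+\alpha\delta_{p^*}+\beta\delta_{p^\circ})=D(\sigma+\alpha\delta_{p^*})+\rho^s\beta.\tag{12}$$

A conforming strategy also satisfies
$$N_v(p^*)\le\rho^s\Big(1+\sum_{i>J}\rho^i\Big)\ \text{ if }v_s=R,\qquad N_v(p^*)\ge\rho^s\sum_{i=1}^H\rho^i\ \text{ if }v_s=S.$$
Together with (9), this gives $D(\sigma+\alpha\delta_{p^*})\le-\rho^sA_0\alpha$ for small $\alpha\geq0$.

Finally, $\alpha\mapsto D(\sigma+\alpha\delta_{p^*})$ is the difference of two finite convex functions on $\mathbb R$. It therefore has a right derivative at 0, which we write $-\rho^sA$, and $A\ge A_0>0$. With (12), this proves (3). □

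## References

[1] N. Akbarzadeh and A. Mahajan. Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. *Advances in Applied Probability*, 54, 2022.

[2] D. A. Berry. A Bernoulli two-armed bandit. *Annals of Mathematical Statistics*, 43:871–897, 1972.

[3] D. A. Berry and B. Fristedt. *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall, 1985.

[4] L. Blume, A. Brandenburger and E. Dekel. Lexicographic probabilities and choice under uncertainty. *Econometrica*, 59:61–79, 1991.

[5] F. Caro and O. S. Yoo. Indexability of bandit problems with response delays. *Probability in the Engineering and Informational Sciences*, 24:349–374, 2010.

[6] J.-P. Chancelier, M. de Lara and A. de Palma. Risk aversion and optimal strategies in a one-armed bandit problem: an application to road choice. Working paper, 2005. Published as: Risk aversion, road choice, and the one-armed bandit problem. *Transportation Science*, 41(1):1–14, 2007. The index used there is that of [9].

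[7] S. G. Eick. The two-armed bandit with delayed responses. *Annals of Statistics*, 16(1):254–264, 1988.

[8] D. Feldman. Contributions to the "two-armed bandit" problem. *Annals of Mathematical Statistics*, 33:847–856, 1962.

[9] J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41(2):148–177, 1979.

[10] S. Guha. Planned restlessness: delayed meta bandits with budgets. arXiv:2610.38955, 2026.

[11] Y. Gur and A. Momeni. Adaptive sequential experiments with unknown information arrival processes. arXiv:1907.00107, 2019.

[12] G. Keller, V. Novák and T. Willems. A note on optimal experimentation under risk aversion. *Journal of Economic Theory*, 179:476–487, 2019.

[13] M. Pease and M. Whitmeyer. Playing it safe: actions attractive to the risk averse. arXiv:2310.17517, version of February 2026.

[14] J. W. Pratt. Risk aversion in the small and in the large. *Econometrica*, 32:122–136, 1964.

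[15] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

[16] M. E. Yaari. Some remarks on measures of risk aversion and on their uses. *Journal of Economic Theory*, 1:315–329, 1969.
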